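\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\FCC}{\mathrm{FCC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Lower Bounds in Distributed Learning\\ with Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression makes each round of distributed learning cheaper, at the price of more rounds. Huang, Chen, Yin and Yuan determined this price for smooth non-convex stochastic problems. With $n$ workers, $T$ rounds and $\omega$-unbiased compressors, the worst-case expected squared gradient norm of a zero-respecting algorithm is $\Omega(\sigma/\sqrt{nT}+(1+\omega)/T)$. Their proof uses two hard instances, two exponential tail bounds, and quoted properties of a chain function built from a bump function and a Gaussian integral.

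We give a self-contained proof that uses one instance and Markov's inequality. The new ingredient is the trigonometric polynomial $\sum_j(2\sin x_{j-1}+\sin x_j)^3$, which replaces the usual chain and whose required properties take a few lines each. The proof covers unbiased and contractive compressors, applied in one or both directions. We also give a short proof of the nearly matching rate of their algorithm NEOLITHIC.
\end{abstract}

\section{Introduction}
When many workers train one model, sending gradients to the server can cost more than computing them. A common remedy is to compress the messages. Most analyses use one of two properties of the compressor: it is unbiased with relative variance at most $\omega$, or it is contractive with parameter $\delta$.

Huang, Chen, Yin and Yuan \cite{HCYY} found the limit of what these properties can guarantee. Their main theorem gives an $L$-smooth problem, with initial gap $\Delta$ and gradient variance $\sigma^2$, on which every zero-respecting algorithm satisfies
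\begin{equation}\label{eqn:intro}
\EE[\|\nabla f(\hat x)\|^2]=\Omega\left(\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{\frac12}+\frac{(1+\omega)\Delta L}{T}\right)
\end{equation}
after $T$ queries and communication rounds per worker. For contractive compressors, $1/\delta$ replaces $1+\omega$. Under bounded gradient dissimilarity, their algorithm NEOLITHIC attains these rates up to a logarithm.

Much of the work behind \eqref{eqn:intro} lies in the hard function of Carmon, Duchi, Hinder and Sidford \cite{CDHS}, whose properties are quoted in \cite{HCYY} from \cite{ACDFSW}. The rest consists of separate constructions for the two terms. This leads us to ask:

\emph{Is there a single hard instance for \eqref{eqn:intro} that can be verified from scratch by elementary calculus?}

\begin{table}[h]
\caption{\small Ingredients of the two proofs of the lower bound \eqref{eqn:intro}.}
\label{tab:comparison}
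\centering\footnotesize
\begin{tabular}{lll}
\toprule
& \textbf{Proof in \cite{HCYY}} & \textbf{This paper}\\
\midrule
Link of the chain & $\psi(-a)\phi(-b)-\psi(a)\phi(b)$ & $(2\sin a+\sin b)^3$\\
Auxiliary functions & bump-type gate $\psi$, Gaussian integral $\phi$ & none\\
Hard instances & one for each term & one\\
Compressor & shared rand-$s$, with $s$ tied to the dimension & one shared coin per round\\
Probability & two Chernoff bounds & Markov's inequality\\
Quoted results & chain lemma, derivative estimates, a tail bound & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results}
We answer this question affirmatively. The rates are due to \cite{HCYY}, and our contribution lies in the proofs.
\begin{itemize}
\item We construct a zero-chain function that is a trigonometric polynomial of degree three (Lemma~\ref{lem:chain}). Its boundedness and smoothness are immediate, and its other properties follow from one formula for its partial derivatives. To our knowledge this function is new.
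\item We use it to prove all the lower bounds of \cite{HCYY}, for every $n\ge2$ and $T\ge1$, by counting successful coin flips. Table~\ref{tab:comparison} compares the two proofs.
\item We prove the rate of NEOLITHIC, with its original parameters, by applying one triangle inequality to each sender. No potential function for the compression errors is needed.
\end{itemize}

\subsection{Related Works}
\paragraph{Lower bounds in optimization.}
Chain functions go back to convex optimization \cite{Nesterov}, and the standard non-convex chain is that of \cite{CDHS}. We keep its central idea: if all contributions to a partial derivative have the same sign, then the gradient is large at the first small coordinate. Later variants add a penalty on negative coordinates \cite{Tyurin}, or use piecewise quadratic gates \cite{PTJ} or a piecewise $\sin^2$ gate \cite{SX}. All of these use gates defined by cases, whereas our chain has no gate or penalty. The oracle that hides the next coordinate behind a coin flip is due to Arjevani et al.\ \cite{ACDFSW}. Markov's inequality is applied to the number of its successes in, for example, \cite{Zhou}.

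\paragraph{Communication compression.}
Dividing the odd and even links of a chain between machines is an idea of Arjevani and Shamir \cite{AS}. It was combined with shared compression randomness in \cite{HCYY}, and we follow that plan. The extended version \cite{HHCYY} adds convex problems, and Gruntkowska et al.\ \cite{GTR} split the chain of \cite{CDHS} to treat compression at the server. Our compressor is the randomized gossip operator of \cite{KSJ}, which Yang, Li and Zhang \cite{YLZ} have used for lower bounds in online convex optimization.

\paragraph{Error compensation.}
Error-compensated methods are usually analyzed through a virtual sequence that takes uncompressed steps \cite{SCJ,KRSJ,HCYY}, and we do the same. Our bound on the errors is a small-gain argument, a tool from control theory that is used for distributed optimization in \cite{NOS}.

\section{Problem Setup}\label{sec:setup}
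We use the model of \cite{HCYY}. A server and $n$ workers seek a point with small gradient for
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\RR^d.
\]
As in that paper, coordinates are centered at the starting point, so $x^{(0)}=0$.

\paragraph{Function class.} The class $\cF_{\Delta,L}$ consists of the objectives, in any dimension $d$, with the following property.
\begin{assumption}[\bf Smoothness]\label{asp:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\paragraph{Gradient oracle class.} Worker $i$ queries an oracle $O_i(x;\zeta)$, with independent randomness $\zeta$ for each worker and each query. The class $\cO_{\sigma^2}$ is defined as follows.
\begin{assumption}[\bf Gradient stochasticity]\label{asp:noise}
For all $x$, $\EE[O_i(x;\zeta)]=\nabla f_i(x)$ and $\EE[\|O_i(x;\zeta)-\nabla f_i(x)\|^2]\le\sigma^2$.
\end{assumption}

\paragraph{Compressor class.} For $\omega\ge0$ and $0<\delta\le1$, the classes $\cU_\omega$ and $\cC_\delta$ consist of the random maps $C:\RR^d\to\RR^d$ satisfying Assumptions~\ref{asp:unbiased} and~\ref{asp:contract}, respectively.
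\begin{assumption}[\bf Unbiased compressor]\label{asp:unbiased}
For all $x$, $\EE[C(x)]=x$ and $\EE[\|C(x)-x\|^2]\le\omega\|x\|^2$.
\end{assumption}
\begin{assumption}[\bf Contractive compressor]\label{asp:contract}
For all $x$, $\EE[\|C(x)-x\|^2]\le(1-\delta)\|x\|^2$.
\end{assumption}
Compression randomness is fresh at each step. As in \cite{HCYY}, the workers may share it within a round.

\paragraph{Algorithm class.} Workers communicate only through the server. In a \emph{round}, each worker $i$ forms one vector $v_i$ and the server receives $C_i(v_i)$. In a \emph{broadcast}, the server forms a vector $v_0$ and the workers receive $C_0(v_0)$. An algorithm with \emph{budget} $T$ uses at most $T$ rounds and at most $T$ queries per worker, interleaved in any order. We leave broadcasts unlimited, which only strengthens the lower bounds. The output $\hat x$ is a linear combination of the workers' past local models.

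We write $\cA^B_{\{C_i\}}$ for the class of such algorithms that are \emph{zero-respecting}: no party uses a coordinate before it has seen a non-zero value there (Appendix~\ref{app:zero}). In the unidirectional case $C_0=I$ we write $\cA^U_{\{C_i\}}$.

\section{Lower Bounds}\label{sec:lower}
\subsection{Unidirectional Unbiased Compression}
We begin with the main theorem, \cite[Theorem 1]{HCYY}.

\begin{theorem}[\bf Unidirectional unbiased compression]\label{thm:unbiased}
There is a universal constant $c>0$ with the following property. Let $\Delta,L,\sigma>0$, $n\ge2$, $\omega\ge0$ and $T\ge1$. Then there are $\{f_i\}_{i=1}^n\subseteq\cF_{\Delta,L}$, $\{O_i\}_{i=1}^n\subseteq\cO_{\sigma^2}$ and $\{C_i\}_{i=1}^n\subseteq\cU_\omega$ on which every algorithm in $\cA^U_{\{C_i\}}$ with budget $T$ satisfies (see Appendix~\ref{app:unbiased})
\begin{equation}\label{eqn:lower}
\EE[\|\nabla f(\hat x)\|^2]\ge c\,\min\left\{\Delta L,\ \Big(\frac{\Delta L\sigma^2}{nT}\Big)^{\frac12}+\frac{(1+\omega)\Delta L}{T}\right\}.
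\end{equation}
\end{theorem}

\paragraph{Consistency with previous works.}
The statement in \cite{HCYY} assumes $T\ge(1+\omega)^2$, and its proof also assumes $T=\Omega(\sigma^2/(n\Delta L))$. In that range the sum in \eqref{eqn:lower} is $O(\Delta L)$, so \eqref{eqn:lower} is exactly \eqref{eqn:intro}. In general the minimum is necessary, because the output $\hat x=0$ has $\|\nabla f(\hat x)\|^2\le2\Delta L$. The same truncation appears in \cite{HHCYY} as a restriction on the target accuracy.

\paragraph{Idea of the proof.}
Each part of the link $(2\sin a+\sin b)^3$ has one purpose. The sines make it bounded and smooth. The derivative of the cube is a square, so a link at the origin has zero gradient and neighboring links never cancel. The factor $2$ keeps $2\sin a+\sin b$ away from zero when $|\sin a|\ge1/\sqrt2\ge|\sin b|$, so the gradient stays large until the end of the chain is reached. We give odd links to odd workers and even links to even workers. Each new coordinate after the first then costs one successful query and one successful round.

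\subsection{Unidirectional Contractive Compression}
The same instance, with the compressor rescaled, gives \cite[Theorem 2]{HCYY}.

\begin{theorem}[\bf Unidirectional contractive compression]\label{thm:contractive}
For $0<\delta\le1$, Theorem~\ref{thm:unbiased} holds with $\cC_\delta$ in place of $\cU_\omega$ and $1/\delta$ in place of $1+\omega$ (see Appendix~\ref{app:contractive}).
\end{theorem}

\subsection{Bidirectional Compression}
The identity belongs to both compressor classes, so the choice $C_0=I$ gives the remaining two bounds.

\begin{corollary}[\bf Bidirectional compression]
Theorems~\ref{thm:unbiased} and~\ref{thm:contractive} hold for $\cA^B_{\{C_i\}}$, with $\{C_i\}_{i=0}^n\subseteq\cU_\omega$ and $\{C_i\}_{i=0}^n\subseteq\cC_\delta$, respectively.
\end{corollary}

\section{Near Optimality of NEOLITHIC}\label{sec:upper}
This section recalls the algorithm of \cite{HCYY} and states its rate. It is independent of Section~\ref{sec:lower}.

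\subsection{Fast Compressed Communication}
To transmit $v$, the sender starts from $w^{(0)}=0$. At step $r=0,\dots,R-1$ it sends $C(v-w^{(r)})$, and both ends add this message to $w^{(r)}$ to obtain $w^{(r+1)}$. The result is $\FCC(v,C,R)=w^{(R)}$. For $C\in\cC_\delta$, each step multiplies the mean square of the residual $v-w^{(r)}$ by at most $1-\delta$, so
\begin{equation}\label{eqn:fcc}
\EE[\|\FCC(v,C,R)-v\|^2]\le\rho^2\|v\|^2,\qquad\rho:=(1-\delta)^{R/2}.
\end{equation}

\subsection{NEOLITHIC Algorithm}
Give the server the index $0$. Each sender $i\in\{0,\dots,n\}$ keeps an error $e_i^{(k)}$, with $e_i^{(0)}=0$. At iteration $k$ it turns an input $g_i^{(k)}$ into a transmitted vector $v_i^{(k)}$ by
\begin{equation}\label{eqn:sender}
v_i^{(k)}=\FCC(g_i^{(k)}+e_i^{(k)},C_i,R),\qquad e_i^{(k+1)}=g_i^{(k)}+e_i^{(k)}-v_i^{(k)}.
\end{equation}
The workers act first, then the server. The inputs and the model update are
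\begin{equation}\label{eqn:update}
g_i^{(k)}=\frac1R\sum_{r=1}^RO_i(x^{(k)};\zeta_i^{(k,r)})\ \ (i\ge1),\qquad
g_0^{(k)}=\frac1n\sum_{i=1}^nv_i^{(k)},\qquad x^{(k+1)}=x^{(k)}-\gamma v_0^{(k)}.
\end{equation}
Thus $K\ge1$ iterations use $T=KR$ rounds, broadcasts, and queries per worker.

\begin{assumption}[\bf Gradient dissimilarity]\label{asp:dissim}
For all $x$, $\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$.
\end{assumption}

\begin{theorem}[\bf NEOLITHIC with bidirectional contractive compression]\label{thm:upper}
Suppose that Assumptions~\ref{asp:smooth}, \ref{asp:noise} and~\ref{asp:dissim} hold, $n\ge1$, and $\{C_i\}_{i=0}^n\subseteq\cC_\delta$. For any $a\in[11,18]$, let
\[
R=\left\lceil\frac1\delta\ln\max\Big\{8,\frac{\delta T\max\{b^2,\delta\sigma^2\}}{\Delta L}\Big\}\right\rceil,\qquad
\frac1\gamma=aL+\sigma\Big(\frac{(K+1)L}{2nR\Delta}\Big)^{\frac12}.
\]
Then, with $\tilde O$ hiding the logarithm in $R$ (see Appendix~\ref{app:upper}),
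\[
\frac1{K+1}\sum_{k=0}^K\EE[\|\nabla f(x^{(k)})\|^2]\le6\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{\frac12}+\frac{76R\Delta L}{T}
=\tilde O\left(\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{\frac12}+\frac{\Delta L}{\delta T}\right).
\]
\end{theorem}

These parameters include those of \cite[Theorem 3]{HCYY}; see Remark~\ref{rmk:rate}. If $C\in\cU_\omega$ and $q=(1+\omega)^{-1}$, then $\EE[\|qC(x)-x\|^2]\le(q^2\omega+(1-q)^2)\|x\|^2=(1-q)\|x\|^2$. This gives the unbiased case.

\begin{corollary}[\bf NEOLITHIC with bidirectional unbiased compression]
If $\{C_i\}_{i=0}^n\subseteq\cU_\omega$, then Theorem~\ref{thm:upper} applies to the compressors $(1+\omega)^{-1}C_i$ with $1/\delta=1+\omega$.
\end{corollary}

\begin{remark}
Our hard instance has $|f_i|\le\Delta/2$, and hence $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)\le2\Delta L$. It therefore satisfies Assumption~\ref{asp:dissim} whenever $b^2\ge2\Delta L$. For such $b$, the lower and upper bounds concern the same class of problems.
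\end{remark}

\section{Conclusion}
The lower bounds of \cite{HCYY} follow from one trigonometric chain and two counts of coin flips. Like the original, our proof concerns zero-respecting algorithms and uses compressors with shared randomness. The gate of \cite{CDHS} vanishes on a whole neighborhood of zero, which that paper uses to treat arbitrary randomized algorithms. Our chain lacks this property, and the theorem proved here does not need it. We have not optimized the constants.

\appendix
\section{Lower Bounds}
\subsection{Zero-Respecting Algorithms}\label{app:zero}
Write $[x]_j$ for coordinate $j$ of $x$, and let $\prog(x)=\max\{j:[x]_j\ne0\}$, with $\prog(0)=0$. A party (a worker or the server) \emph{holds} the zero vector and every vector that it has formed, received, or obtained from its oracle or compressor.

\begin{definition}[\bf Zero-respecting]\label{def:zero}
An algorithm is zero-respecting if, whenever a party forms a query point, a local model or a message, each non-zero coordinate of that vector is non-zero in some vector that the party already holds.
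\end{definition}

This covers every algorithm allowed by \cite[Definition 2]{HCYY}. In particular, forming a vector never raises the largest value of $\prog$ among the vectors that a party holds.

\subsection{Zero-Chain Functions}
For $x\in\RR^d$, put $s_0=1$ and $s_j=\sin[x]_j$ for $1\le j\le d$. Writing $\equiv$ for congruence modulo $2$, define
\[
u_j=2s_{j-1}+s_j,\qquad h_i(x)=\sum_{1\le j\le d,\ j\equiv i}u_j^3,\qquad h=\frac1n\sum_{i=1}^nh_i.
\]

\begin{lemma}\label{lem:chain}
For $n,d\ge2$, the following hold.
\begin{enumerate}
\item $|h_i|\le18d$, and $\nabla h_i$ is $144$-Lipschitz.
\item If $\prog(x)\le k<d$, then $\prog(\nabla h_i(x))\le k+1$ and $|\partial_{k+1}h_i(x)|\le12$. If also $k\equiv i$, then $\prog(\nabla h_i(x))\le k$.
\item If $[x]_d=0$, then $\|\nabla h(x)\|^2\ge1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
With the convention $u_{d+1}=0$, we have
\begin{equation}\label{eqn:partial}
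\partial_jh_i(x)=\cos[x]_j\cdot\begin{cases}3u_j^2&\text{if }j\equiv i,\\ 6u_{j+1}^2&\text{if }j\not\equiv i.\end{cases}
\end{equation}

1. The sum $h_i$ has at most $\lceil d/2\rceil\le2d/3$ terms and $|u_j|\le3$, so $|h_i|\le18d$. Its terms involve disjoint sets of coordinates, so its Hessian is block diagonal. Since $\|\nabla u_j\|^2\le5$ and $\|\nabla^2u_j\|\le2$, each block $6u_j\nabla u_j\nabla u_j^\top+3u_j^2\nabla^2u_j$ has norm at most $90+54=144$.

2. Here $|u_{k+1}|=2|s_k|\le2$ and $u_j=0$ for all $j\ge k+2$. Substitute these into \eqref{eqn:partial}.

3. Since $s_0=1$ and $s_d=0$, there is a first $j\ge1$ with $|s_j|\le1/\sqrt2$. For this $j$,
\[
|\cos[x]_j|\ge1/\sqrt2\qquad\text{and}\qquad|u_j|\ge2|s_{j-1}|-|s_j|\ge1/\sqrt2.
\]
By \eqref{eqn:partial}, every $\partial_jh_i(x)$ is a non-negative multiple of $\cos[x]_j$. At least $\lfloor n/2\rfloor\ge n/3$ workers have $i\equiv j$. Hence $|\partial_jh(x)|\ge u_j^2\,|\cos[x]_j|\ge1/\sqrt8$.
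\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbiased}}\label{app:unbiased}
Set
\[
q=\frac1{1+\omega},\qquad m=\min\Big\{2qT,\ \frac{\sqrt{nT\Delta L}}{\sigma}\Big\},\qquad d=\lceil m\rceil+1\ge2.
\]

\paragraph{Step 1: the instance.} Let
\[
f_i(x)=\frac{\Delta}{36d}\,h_i(x/\lambda),\qquad\lambda=2\sqrt{\frac{\Delta}{Ld}}.
\]
By Lemma~\ref{lem:chain}(1), $\nabla f_i$ is $L$-Lipschitz and $|f_i|\le\Delta/2$, so Assumption~\ref{asp:smooth} holds. Moreover, $\nabla f_i(x)=\varepsilon\nabla h_i(x/\lambda)$ with $\varepsilon=\frac1{72}\sqrt{\Delta L/d}$.

The oracle $O_i(x;\zeta)$ returns $\nabla f_i(x)$ with all coordinates beyond $\prog(x)$ multiplied by $\zeta/p$, where
\[
\zeta\sim\mathrm{Bernoulli}(p),\qquad\frac1p=1+\frac{36d\sigma^2}{\Delta L}.
\]
It is unbiased. By Lemma~\ref{lem:chain}(2), it alters at most one coordinate, whose magnitude is at most $12\varepsilon$. Its variance is therefore at most $144\varepsilon^2(1/p-1)=\sigma^2$.

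The compressors are $C_i(v)=\eta v/q$, where one coin $\eta\sim\mathrm{Bernoulli}(q)$ is drawn per round and shared by all workers. They are unbiased with variance $(1/q-1)\|v\|^2=\omega\|v\|^2$.

\paragraph{Step 2: counting successes.}
Draw the $nT$ query coins and the $T$ round coins in advance, and let $N$ and $M$ be their respective sums. Call a query or a round \emph{successful} if its coin equals $1$. Two statements hold throughout every run, by induction on its steps.
\begin{enumerate}
\item[(a)] \emph{After $k$ successful queries, every vector held by any party has $\prog\le k$.}

Forming, compressing and sending vectors create no new non-zero coordinate. For queries, Lemma~\ref{lem:chain}(2) gives $\prog(O_i(x;\zeta))\le\prog(x)+\zeta$.

\item[(b)] \emph{After $k$ successful rounds, the server's vectors have $\prog\le k$ and those of worker $i$ have $\prog\le k_i$, where $k_i\in\{k,k+1\}$ is chosen so that $k_i\equiv i$.}

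Queries preserve this by the last assertion of Lemma~\ref{lem:chain}(2), or trivially if $k_i\ge d$. Broadcasts preserve it because $k\le k_i$. An unsuccessful round delivers only zeros. After a successful round all vectors still have $\prog\le k+1$, which implies the statement for $k+1$.
\end{enumerate}
Since $\hat x$ is a linear combination of local models, $\prog(\hat x)\le\min\{N,M+1\}$.

\paragraph{Step 3: Markov's inequality.}
If $[\hat x]_d\ne0$, then $M\ge d-1\ge m$ and $N\ge d$. Using $p\le\Delta L/(36d\sigma^2)$ and the definition of $m$, we get
\[
\PP([\hat x]_d\ne0)\le\min\Big\{\frac{qT}{m},\frac{npT}{d}\Big\}\le\min\Big\{\frac{qT}{m},\frac{nT\Delta L}{36\sigma^2m^2}\Big\}\le\frac12.
\]
Lemma~\ref{lem:chain}(3) now gives
\[
\EE[\|\nabla f(\hat x)\|^2]\ge\frac12\cdot\frac{\varepsilon^2}{8}=\frac{\Delta L}{288^2\,d}.
\]
The two summands in \eqref{eqn:lower} are at most $\Delta L/m$ and $2\Delta L/m$. So the minimum $\mu$ in \eqref{eqn:lower} satisfies $d\mu\le m\mu+2\mu\le5\Delta L$. This proves the theorem with $c=1/(5\cdot288^2)$.\qed

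\begin{remark}
The proof also works for sparsifiers. Suppose that the workers share a random mask that keeps each coordinate with probability $q$, and scale the kept entries by $1/q$. After $k$ successful rounds, call the next round successful if its mask keeps coordinate $\min\{k+1,d\}$. An unsuccessful round delivers only vectors with $\prog\le k$, so (b) and $\EE[M]\le qT$ still hold.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:contractive}}\label{app:contractive}
Take $q=\delta$ and $C_i(v)=\eta v$ in the preceding proof. Then $\EE[\|C_i(v)-v\|^2]=(1-\delta)\|v\|^2$. Steps 2 and 3 are unchanged, because they do not depend on the scale of the messages.\qed

\section{Convergence of NEOLITHIC}\label{app:upper}
We prove Theorem~\ref{thm:upper}. Since $\rho^2\le\exp(-\delta R)$ and $\delta R\ge1$, the choice of $R$ gives
\begin{equation}\label{eqn:rho}
\rho^2\le\frac18,\qquad\rho^2\Big(b^2+\frac{\sigma^2}R\Big)\le2\rho^2\max\{b^2,\delta\sigma^2\}\le\frac{2\Delta L}{\delta T}\le\frac{2\Delta L}K.
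\end{equation}
For the analysis, run the recursion through $k=K$. All its vectors have finite second moments, by induction on $k$. For a random sequence $z$, define a norm by
\[
\|z\|_K^2=\frac1{K+1}\sum_{k=0}^K\EE[\|z^{(k)}\|^2].
\]
The quantity to be bounded is $A=\|\nabla f(x)\|_K^2$.

\paragraph{Step 1: compression errors.}
Fix a sender $i\in\{0,\dots,n\}$, and let $e_i^+$ be the shifted sequence $(e_i^{(k+1)})_k$. By $e_i^{(0)}=0$, \eqref{eqn:fcc} and the triangle inequality,
\[
\|e_i\|_K\le\|e_i^+\|_K\le\rho\,(\|g_i\|_K+\|e_i\|_K).
\]
Since $\rho\le1/2$, both error norms are at most $2\rho\|g_i\|_K$. Then \eqref{eqn:sender} gives $\|v_i\|_K\le3\|g_i\|_K$.

Put $G=\frac1n\sum_{i=1}^n\|g_i\|_K$. The server's input has $\|g_0\|_K\le3G$, so the total error $e=e_0+\frac1n\sum_{i=1}^ne_i$ has $\|e\|_K\le8\rho G$. Jensen's inequality and Assumptions~\ref{asp:noise} and~\ref{asp:dissim} give $G^2\le A+b^2+\sigma^2/R$. With $\gamma L\le1/11$ and \eqref{eqn:rho}, we conclude that
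\begin{equation}\label{eqn:error}
\gamma^2L^2\|e\|_K^2\le\rho^2G^2\le\frac A8+\frac{2\Delta L}K.
\end{equation}

\paragraph{Step 2: descent.}
Let $y^{(k)}=x^{(k)}-\gamma e^{(k)}$ and $\bar g^{(k)}=\frac1n\sum_{i=1}^ng_i^{(k)}$. By \eqref{eqn:sender} and \eqref{eqn:update}, $y^{(k+1)}=y^{(k)}-\gamma\bar g^{(k)}$. Given the past, $\bar g^{(k)}$ has mean $\nabla f(x^{(k)})$ and variance at most $\sigma^2/(nR)$. Smoothness therefore gives
\[
\EE[f(y^{(k+1)})]\le\EE[f(y^{(k)})]-\gamma\,\EE[\langle\nabla f(y^{(k)}),\nabla f(x^{(k)})\rangle]+\frac{\gamma^2L}2\Big(\EE[\|\nabla f(x^{(k)})\|^2]+\frac{\sigma^2}{nR}\Big).
\]
Since $2\langle u,v\rangle\ge\|v\|^2-\|u-v\|^2$, twice the inner product is at least $\|\nabla f(x^{(k)})\|^2-\gamma^2L^2\|e^{(k)}\|^2$. Summing over $k=0,\dots,K$ yields
\[
(1-\gamma L)A\le\frac{2\Delta}{\gamma(K+1)}+\frac{\gamma L\sigma^2}{nR}+\gamma^2L^2\|e\|_K^2.
\]
Insert \eqref{eqn:error}, use $1-\frac1{11}-\frac18\ge\frac12$, and substitute $\gamma$:
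\[
A\le\frac{4\Delta}{\gamma(K+1)}+\frac{2\gamma L\sigma^2}{nR}+\frac{4\Delta L}K
\le4\sqrt2\Big(\frac{\Delta L\sigma^2}{nRK}\Big)^{\frac12}+\frac{(4a+4)\Delta L}K.
\]
As $T=KR$ and $a\le18$, the theorem follows.\qed

\begin{remark}\label{rmk:rate}
The learning rate of \cite{HCYY} corresponds to
\[
a=11+\Big(\frac{32(K+1)\theta\,(b^2+\sigma^2/R)}{3(1-\theta)\Delta L}\Big)^{\frac13},\qquad\theta=4\rho^2.
\]
By \eqref{eqn:rho} and $K+1\le2K$, the fraction is at most $1024/3<7^3$. Hence $a\in[11,18]$.
\end{remark}

\end{document}
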